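# The Long-Horizon Price of Real-Time Budgets in Finite Ergodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based safe offline reinforcement learning meets a budget by reweighting the trajectories of a behavior policy. Lin et al. (2023) showed that a safe reweighting within KL divergence $\epsilon$ exists when those trajectories are safe with probability $p\ge e^{-\epsilon}$. Under stochastic dynamics, however, reweighting also changes the randomness of the environment, which no policy can do. We determine what policies can achieve. We study finite undiscounted MDPs in which the behavior chain is irreducible and actions influence every linear combination of the costs. The horizon $T$ tends to infinity, budgets lie within $O(\sqrt T)$ of the behavior cost, and the violation probability must vanish.

For one cost, the least divergence is exactly $\theta^{-1}\log(1/p)$, where $\theta$ is the share of cost variance due to actions. This also gives the optimal return up to $o(\sqrt T)$. For any number of end-of-episode budgets, we characterize the least divergence by one static convex program, up to universal constants and a constant rescaling of the slack. The program yields a planner, **S**lack **A**llocation over **G**eometric **E**pochs (**SAGE**), that serves every such budget from the same offline estimates. When no budget exceeds the behavior cost, its limiting divergence is within a factor 72 of optimal, for every number of budgets and every noise level.

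## 1. Introduction

A safe reinforcement learning (RL) system is often trained on logged data and learns its budget only at deployment. Lin et al. (2023) formulated this *real-time budget constraint problem* as an optimization over trajectory distributions: maximize return, respect the budget on every trajectory, and stay within KL divergence $\epsilon$ of the behavior policy. They solved it in closed form whenever behavior trajectories are safe with probability $p\ge e^{-\epsilon}$. Their method, TREBI, samples from this solution.

As they note, the formulation is exact only for deterministic dynamics. Otherwise, the optimal distribution relies on favorable transitions as well as favorable actions. Their guarantee for this case loses a term of order at least $\sqrt{T\epsilon}$. In the MDPs studied here, that is as large as the whole gain available inside the KL ball. It therefore does not tell us which budgets a policy can meet, or what return it can earn while meeting them.

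In this paper, we answer both questions at long horizons. We consider finite undiscounted MDPs with an irreducible behavior chain, in which actions influence every linear combination of the costs. The transition noise need not be small. Constraints are convex and lie at distance $O(\sqrt T)$ from the behavior cost, the scale on which a fixed radius $\epsilon$ can matter. We call a sequence of policies safe if its violation probability tends to zero.

- **An exact limit.** The least divergence of a safe sequence is the value of a Brownian steering problem with two covariance matrices (Theorem 4.1). For one cost, the condition $p\ge e^{-\epsilon}$ must be replaced by $p\ge e^{-\theta\epsilon}$ (Theorem 4.2). The optimal return follows (Corollary 4.3).
- **Any number of budgets.** With several costs, $p$ can misjudge the price by any factor. For end-of-episode constraints, our main result bounds the price from both sides by a static convex program, with universal constants and a constant rescaling of the slack (Theorem 4.4).
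- **A real-time planner.** SAGE achieves the upper bound from any number of logged episodes that tends to infinity (Proposition 4.5). With an exact model and no reward tilt, its guarantee already holds at a polynomial horizon (Proposition 4.6).

## 2. Related Work

**Safe Offline RL.** TREBI and the constrained decision transformer (Liu et al., 2023) adapt to a budget by conditioning a trajectory model. Conditioning is known to confuse luck with control (Paster et al., 2022; Yang et al., 2023). Brandfonbrener et al. (2022) prove guarantees for nearly deterministic dynamics, and Bai et al. (2026) study joint return and cost targets. Russo (2026) identifies success conditioning as a conservative improvement step. McMahan (2025) gives polynomial-time bicriteria algorithms for per-trajectory constraints when their number is constant.

**Control with a KL Cost.** If the controller can reshape all the noise, the optimal value is a log-partition function (Todorov, 2007; Föllmer, 1985). This remains true if control and noise covariances are proportional (Kappen, 2005). Leong et al. (2016) obtain suboptimal controllers beyond that case. Bušić and Meyn (2018) treat MDPs with uncontrollable noise and a running reward by an ODE method. Theorem 4.1 uses the weak convergence method (Kushner, 1990; Dupuis and Ellis, 1997), and Theorem 4.2 then follows from Föllmer's formula. To our knowledge, no dimension-free characterization was known for a hard convex constraint with non-proportional covariances.

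**Planning with Resource Constraints.** Geometric update schedules are standard in online allocation (Agrawal et al., 2014; Bumpensanti and Wang, 2020). Reserving part of a constraint set for each future disturbance comes from robust predictive control (Chisci et al., 2001). SAGE combines these ideas. The new step is a matching lower bound for all policies. It improves on perfect-hindsight bounds (Brown et al., 2010) by using all time scales together. Expected distances to dilates of a convex set also appear in the study of Gaussian measure (Reis and Rothvoss, 2020).

## 3. Preliminaries

### 3.1 Problem Setting

The MDP has finite state and action sets, a kernel $P$, a fixed initial state, a reward $r(s,a,s')$ and a cost vector $c(s,a,s')\in\mathbb R^d$. Episodes have $T$ steps and are undiscounted. The behavior policy $\beta$ is stationary, and its state chain $P_\beta$ is irreducible with stationary law $\nu$.

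A policy $\pi$ may be randomized and depend on the history. We write $J(\pi)$ for its expected return. We write $\mathrm{KL}(\pi)$ for the divergence of its trajectory law from that of $\beta$, both in the true environment.

Let $\mu$ be the stationary mean cost, and let $h$ solve the Poisson equation $h(s)=\mathbb E_\beta[c-\mu+h(s')\mid s]$. Define
$$\xi=c(s,a,s')-\mu+h(s')-h(s),\qquad D(s,a)=\mathbb E[\xi\mid s,a].$$
Thus $D$ is the cost advantage under $\beta$, and $\mathbb E_\beta[D\mid s]=0$. With expectations in stationarity, put
$$\Sigma=\mathbb E[\xi\xi^\top],\qquad A=\mathbb E[DD^\top]\preceq\Sigma .$$
Here $\Sigma$ is the long-run covariance of the costs, and $A$ is the part due to actions. **We assume $A\succ0$ throughout.** Let $\theta_{\min}\le\theta_{\max}\le1$ be the extreme eigenvalues of $\Sigma^{-1}A$. For $d=1$, write $\theta=A/\Sigma$.

Define $\mu_r$ and $D_r$ from the reward in the same way, and put $a_r=\mathbb E[D_r^2]$ and $k=\mathbb E[D_rD]$.

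We use the norm $\|v\|^2=v^\top A^{-1}v$. Distances and projections $\Pi$ refer to this norm.

### 3.2 Real-time Budget Constraint

Let $X^T$ be the piecewise linear path with
$$X^T(t/T)=T^{-1/2}\sum_{i<t}(c_i-\mu).$$
A *constraint* is a closed convex set $K$ with nonempty interior in the space of continuous paths $[0,1]\to\mathbb R^d$ starting at zero. This covers budgets with several deadlines and running budgets.

An *end-of-episode constraint* depends only on $X^T(1)$, and we identify it with a subset of $\mathbb R^d$. The budget vector $b=T\mu+\sqrt T\,y$ corresponds to $K_y=\{x:x\le y\}$. We call $y$ the slack.

A sequence $(\pi_T)$ is *safe* for $K$ if $\mathbb P_{\pi_T}(X^T\in K)\to1$. Probability one is generally impossible, since every transition could be unfavorable. For a reward weight $\alpha\ge0$, define the gain and the loss by
$$\Gamma(\pi)=\frac{J(\pi)-T\mu_r}{\sqrt T},\qquad \mathcal L_\alpha(\pi)=\mathrm{KL}(\pi)-\alpha\Gamma(\pi)+\frac{\alpha^2a_r}{2}.$$
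The constant makes the best unconstrained limiting loss zero. Note that $\mathcal L_0=\mathrm{KL}$.

### 3.3 Brownian Steering

Let $W$ be a Brownian motion with covariance $\Sigma$ relative to some filtration, and let $u$ be progressively measurable. The *energy* of $u$ is $\frac12\mathbb E\int_0^1\|u_t\|^2dt$. Define
$$V(K)=\inf\Big\{\text{energy of }u:\ W+\int_0^\cdot u_t\,dt\in K\text{ a.s.}\Big\}.$$
The infimum includes the choice of filtered space. We write $K-\alpha k$ for the translate of $K$ by the path $t\mapsto-\alpha kt$.

## 4. Slack Allocation over Geometric Epochs (SAGE)

Subsection 4.1 computes the price of a constraint. Subsection 4.2 describes the planner, and Subsection 4.3 compares it with all policies. The assumptions of Section 3 apply throughout.

### 4.1 A Policy-Level Perspective on Safe Offline RL

**Theorem 4.1.** *Let $K$ be a constraint and $\alpha\ge0$. Every safe sequence satisfies*
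$$\liminf_{T\to\infty}\mathcal L_\alpha(\pi_T)\ge V(K-\alpha k).$$
*For some safe sequence, $\mathcal L_\alpha(\pi_T)$ converges to this value.*

*Proof.* See Appendix A.3.

The noise that must be absorbed has covariance $\Sigma$, while the divergence needed to absorb it is governed by $A$. Optimizing over trajectory distributions uses $\Sigma$ in both roles. The next result measures the resulting error.

**Theorem 4.2.** *For every constraint $K$, the limit $p=\lim_T\mathbb P_\beta(X^T\in K)$ exists and is positive, and*
$$\frac{\log(1/p)}{\theta_{\max}}\le V(K)\le\frac{\log(1/p)}{\theta_{\min}}.$$
*In particular, for $d=1$, a safe sequence with $\limsup_T\mathrm{KL}(\pi_T)\le\epsilon$ exists if and only if $p\ge e^{-\theta\epsilon}$.*

*Proof.* See Appendix A.3.

**Corollary 4.3.** *If $\epsilon>V(K)$, the supremum of $\limsup_T\Gamma(\pi_T)$ over safe sequences with $\limsup_T\mathrm{KL}(\pi_T)\le\epsilon$ is*
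$$\inf_{\alpha>0}\frac{\epsilon+\alpha^2a_r/2-V(K-\alpha k)}{\alpha}.$$
*For one end-of-episode budget, $V(K_y-\alpha k)=-\theta^{-1}\log\Phi\big((y-\alpha k)/\sqrt\Sigma\big)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A.3.

This gives the optimal return up to $o(\sqrt T)$. For $d>1$, the value $V$ is still a $d$-dimensional stochastic control problem, and both bounds in Theorem 4.2 can be far from it (Section 5).

### 4.2 A Practical Algorithm

Let $K\subseteq\mathbb R^d$ be an end-of-episode constraint and let $G\sim\mathcal N(0,\Sigma)$. Define
$$F_K(z)=\|z\|^2+\int_0^1\mathbb E\,\mathrm{dist}^2\big(z+\sqrt\tau\,G,\,K\big)\,\frac{d\tau}{\tau^2},\qquad S(K)=\min_zF_K(z).$$
The first term pays for moving to a center $z$. The second pays, at each time scale, for the noise that does not fit around that center. The function $F_K$ is strongly convex and is finite exactly on the interior of $K$ (Appendix A.4).

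SAGE divides the room around the center among epochs. In each epoch, it cancels the part of the previous epoch's noise that exceeded its share.

Fix $\eta\in(0,\frac12]$ and an integer $N\ge1$, and put $q=(1-\eta)^2$. The epoch lengths and shares are
$$\ell_j=(1-\eta^4)\eta^{4j},\quad w_j=(1-\eta)\eta^j\quad(j<N),\qquad \ell_N=\eta^{4N},\quad w_N=\eta^N .$$
Both sequences sum to one. Epoch boundaries are rounded to integer steps.

**Algorithm 1: SAGE**

*Offline.* Estimate $\beta$ and $P$ by empirical frequencies. Compute $\mu,D,D_r,A,\Sigma,k$ from the estimates.

*Require:* an allowed set $\mathcal B$ of total costs, and parameters $\alpha,\eta,N,L$.

1. Set $K'=(\mathcal B-T\mu)/\sqrt T-\alpha k$.
2. Set $x=q^{-1}\arg\min F_{qK'}$, $K^\circ=K'-x$ and $v_0=x/\ell_0$.
3. For $j=0,\dots,N$:
   - Clip $v_j$ to norm at most $L$.
   - For $\ell_jT$ steps, play $\pi(a|s)\propto\beta(a|s)\exp\big((\alpha D_r(s,a)+v_j^\top A^{-1}D(s,a))/\sqrt T\big)$.
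   - Set $\Delta_j=T^{-1/2}\sum_{t\text{ in epoch }j}(c_t-\mu)-\ell_j(v_j+\alpha k)$.
   - If $j<N$, set $v_{j+1}=\big(\Pi_{w_jK^\circ}(\Delta_j)-\Delta_j\big)/\ell_{j+1}$.

The offline stage does not depend on the budget. A new budget requires one convex minimization in $d$ variables and $N$ projections.

If no clipping occurs, the updates telescope:
$$X^T(1)-\alpha k=x+\sum_{j<N}\Pi_{w_jK^\circ}(\Delta_j)+\Delta_N .\tag{1}$$
By convexity, the episode is then safe whenever $\Delta_N\in w_NK^\circ$.

### 4.3 Theoretical Analysis

Our main result shows that the static program captures the price of the constraint.

**Theorem 4.4.** *For every $d$, every $\Sigma\succeq A\succ0$, every end-of-episode constraint $K$ and every $\eta\in(0,\frac12]$,*
$$\frac18\,S(K)\le V(K)\le\frac{9}{(2\eta)^5}\,S\big((1-\eta)^2K\big).$$
*In particular, if $y\le0$ in every coordinate, then*
$$\tfrac18S(K_y)\le V(K_y)\le9\,S(K_y).$$

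*Proof.* See Appendix A.4.

For the lower bound, take any safe control and average its endpoint over everything except the last $\tau$ units of noise. By convexity, the average remains in $K$. Its center does not depend on $\tau$, and only late control can correct late noise. Hardy's inequality then adds the resulting bounds over all scales with only a constant loss.

**Proposition 4.5.** *Fix an end-of-episode constraint $K$, $\alpha\ge0$, $\eta\in(0,\frac12]$ and $\delta>0$. Suppose the dataset contains $n_T\to\infty$ independent behavior episodes. There are $N$ and $L$, independent of $T$, such that with probability tending to one over the dataset, SAGE with $\mathcal B=T\mu+\sqrt TK$ satisfies*
$$\mathbb P(X^T(1)\notin K)\le\delta,\qquad \mathcal L_\alpha\le\frac{9}{(2\eta)^5}\,S\big(q(K-\alpha k)\big)+\delta .$$

*Proof.* See Appendix A.5.

Consider budgets $K_y$ and put $y'=y-\alpha k$. If $y'\le0$, no budget exceeds the limiting cost of the best unconstrained policy. With $\eta=\frac12$, the loss of SAGE is then at most $72\,V(K_{y'})+\delta$, where $V(K_{y'})$ is the optimum in Theorem 4.1.

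For general $y'$, the loss is at most $72(2\eta)^{-5}V(K_{y'-2\eta y'_+})+\delta$. Thus we compare with a problem in which each positive slack is reduced by the fraction $2\eta$.

The planner also has a finite-horizon guarantee. Let $B\ge2$ bound both $\max\|c-\mu\|$ and the largest absolute row sum of $(I-P_\beta+\mathbf 1\nu^\top)^{-1}$. The latter measures mixing.

**Proposition 4.6.** *There is a universal constant $c_0$ with the following property. Run SAGE on an end-of-episode constraint $K$ with the exact model, $\alpha=0$ and $\eta=\frac12$. Use any center $x$ whose ball of radius $\rho>0$ lies in $K$. If $\delta\in(0,1)$ and*
$$T\ge\big(B(1+\|x\|)(1+1/\rho)/\delta\big)^{c_0},$$
*then for suitable $N$ and $L$, the violation probability is at most $\delta$ and $\mathrm{KL}\le9F_{K/4}(x/4)+\delta$.*

*Proof.* See Appendix A.5.

## 5. Examples

**The trajectory-level condition is insufficient.** Let states and actions be signs. Let $\beta$ and the next state be uniform, and let $c=a+\sigma s'$. Then $A=1$ and $\Sigma=1+\sigma^2$. For the budget $b=0$ we have $p=\frac12$, so the condition of Lin et al. holds for any $\epsilon>\log2$. A safe sequence needs limiting divergence $(1+\sigma^2)\log2$.

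**One probability cannot price several budgets.** If $A$ is diagonal, the energy splits over coordinates. Each coordinate can be steered using its own noise alone (Appendix A.2). Hence $V(K_y)=\sum_i\theta_i^{-1}\log(1/p_i)$, where $\theta_i=A_{ii}/\Sigma_{ii}$ and $p_i$ is the marginal probability of safety.

Take two independent costs with $\theta_1=1$, $\theta_2=t$, $\log(1/p_1)=t^{-1/2}$ and $p_2=\frac12$. As $t\to0$, the price has order $t^{-1}$. The two bounds in Theorem 4.2 have orders $t^{-1/2}$ and $t^{-3/2}$.

**Hindsight is too optimistic.** Let $d=A=\Sigma=1$ and $K=[-\rho,\rho]$. Then $V(K)=\log(1/\rho)+O(1)$ as $\rho\to0$. A controller that knows all the noise in advance needs energy at most $\frac12$.

**Some rescaling is necessary in Theorem 4.4.** Again let $d=A=\Sigma=1$, and let $\phi$ be the standard normal density. As $y\to\infty$, we have $V(K_y)\sim\phi(y)/y$. The inequality $\mathbb E(G-a)_+^2\le2\phi(a)/a^3$ gives $S(K_y)\le F_{K_y}(0)\le2\phi(y)/y^3$. So $V\le CS$ cannot hold for all $K$.

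## 6. Conclusion

For finite irreducible MDPs with $A\succ0$ and convex constraints on the $\sqrt T$ scale, we identified the least divergence at which a policy becomes safe as $T\to\infty$. It has a closed form for one cost. For any number of end-of-episode budgets, a static convex program determines it up to constants and a rescaling of the slack, and SAGE achieves the corresponding bound.

Our lower bounds are asymptotic, and we have not evaluated SAGE experimentally. We do not know whether a comparably simple planner achieves a universal factor without reducing positive slacks. A static characterization for several running budgets also remains open.

## A. Proofs and Derivations

### A.1 Policies of Bounded Divergence

Let $\mathcal F_t$ be the history up to $s_t$. Define
$$\kappa_t=D_{\mathrm{KL}}\big(\pi(\cdot|\mathcal F_t)\,\|\,\beta(\cdot|s_t)\big),\qquad m_t=\mathbb E[D(s_t,a_t)\mid\mathcal F_t],\qquad m_t^r=\mathbb E[D_r(s_t,a_t)\mid\mathcal F_t].$$
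The chain rule gives $\mathrm{KL}(\pi)=\mathbb E\sum_t\kappa_t$. By Pinsker's inequality, conditional expectations of a bounded function of the next transition differ by $O(\sqrt{\kappa_t})$ between $\pi$ and $\beta$. In particular, $m_t,m_t^r=O(\sqrt{\kappa_t})$.

Define piecewise linear paths by
$$W^T(t/T)=T^{-1/2}\sum_{i<t}(\xi_i-m_i),\qquad U^T(t/T)=T^{-1/2}\sum_{i<t}m_i .$$
The terms involving $h$ telescope, and the same holds for the reward. Therefore
$$X^T=W^T+U^T+O(T^{-1/2}),\qquad \Gamma(\pi)=T^{-1/2}\,\mathbb E\sum_tm_t^r+O(T^{-1/2}).\tag{2}$$
Cauchy–Schwarz gives
$$|\Gamma(\pi)|\le C\sqrt{\mathrm{KL}(\pi)}+o(1).\tag{3}$$

We write $\Sigma(s),A(s),k(s),a_r(s)$ for the conditional moments under $\beta$ given $s$. Their $\nu$-averages are $\Sigma,A,k,a_r$.

**Lemma A.1.** *If $\sup_T\mathrm{KL}(\pi_T)<\infty$ and $\varphi$ has $\nu$-mean zero, then*
$$\mathbb E\max_{t\le T}\Big|T^{-1}\sum_{i<t}\varphi(s_i)\Big|=O(T^{-1/2}).$$

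*Proof.* Solve $g-P_\beta g=\varphi$, and put $M_t=g(s_{t+1})-\mathbb E[g(s_{t+1})\mid\mathcal F_t]$. Then
$$\varphi(s_t)=g(s_t)-g(s_{t+1})+M_t+O(\sqrt{\kappa_t}).\tag{4}$$
The first difference telescopes. Doob's inequality bounds the martingale sum by $O(\sqrt T)$ in expectation. Finally, $\mathbb E\sum_t\sqrt{\kappa_t}\le\sqrt{T\,\mathrm{KL}(\pi_T)}$. ∎

**Lemma A.2.** *If $\sup_T\mathrm{KL}(\pi_T)<\infty$, then $(W^T,U^T)$ is tight. In every weak limit $(W,U)$, the process $W$ is a Brownian motion with covariance $\Sigma$ relative to the joint filtration.*

*Proof.* We use the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It gives convergence to Brownian motion when the increments vanish uniformly and the predictable covariation converges in probability to $t\Sigma$.

The increments of $W^T$ are $O(T^{-1/2})$, and their conditional covariance is $(\Sigma(s_t)+O(\sqrt{\kappa_t}))/T$. Lemma A.1 therefore verifies the hypotheses.

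Cauchy–Schwarz gives $\|U^T(t')-U^T(t)\|^2\le C|t'-t|\sum_i\kappa_i$. The sum has bounded expectation, so $U^T$ is tight.

On the time grid, $W^T$ is an $L^2$-bounded martingale and $U^T$ is adapted. Testing against bounded continuous functions of the past shows that $W$ is a martingale in the joint filtration. Its covariation is $t\Sigma$, so Lévy's characterization applies. ∎

### A.2 From Brownian Controls to Policies

We use Föllmer's formula (Föllmer, 1985; Lehec, 2013). If $X=W+\int u$, then
$$D_{\mathrm{KL}}(\mathrm{Law}\,X\,\|\,\mathrm{Law}\,W)\le\tfrac12\,\mathbb E\int_0^1u_t^\top\Sigma^{-1}u_t\,dt .$$
Moreover, every law with finite divergence is obtained with equality by some control on some filtered space.

The least divergence of a law concentrated on $K$ is $\log(1/\mathbb P(W\in K))$. Since $\Sigma^{-1}/\theta_{\max}\preceq A^{-1}\preceq\Sigma^{-1}/\theta_{\min}$, we get
$$\frac{\log(1/\mathbb P(W\in K))}{\theta_{\max}}\le V(K)\le\frac{\log(1/\mathbb P(W\in K))}{\theta_{\min}}.\tag{5}$$
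Every ball of paths has positive Wiener measure, so $V(K)$ is finite.

Controls may be taken adapted to $W$ itself. Indeed, replace $u_t$ by $\mathbb E[u_t\mid W]$. This depends only on $W$ up to time $t$, because later increments are independent of the past. The energy does not increase. The new path is $\mathbb E[X\mid W]$, which lies in the closed convex set $K$.

Call a control *simple* if it is constant on each epoch of a finite partition, with value $f_j(\Delta_0,\dots,\Delta_{j-1})$ on epoch $j$. Here $f_j$ is bounded and continuous, and $\Delta_i$ is the increment of $W$ over epoch $i$. Simple controls are dense in the square-integrable controls adapted to $W$.

**Lemma A.3.** *For each constraint $K$ and $\delta>0$, some simple control has energy at most $V(K)+\delta$ and satisfies $\mathbb P(X\in\operatorname{int}K)\ge1-\delta$. Also, $\mathbb P(W\in\partial K)=0$.*

*Proof.* Take a nearly optimal control $u$ for $K$. By (5), there is a control $u'$ of finite energy for a closed ball inside $\operatorname{int}K$. Take both adapted to $W$.

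For $t\in(0,1)$, the control $(1-t)u+tu'$ steers into $\operatorname{int}K$ almost surely. Its energy is nearly $V(K)$ when $t$ is small. Approximate it in $L^2$ by simple controls. The paths converge uniformly in probability, which proves the first claim.

Now apply the mixing argument with $A=\Sigma$. It gives controls that steer into $\operatorname{int}K$ with energy arbitrarily close to $\log(1/\mathbb P(W\in K))$. By Föllmer's formula, each has energy at least $\log(1/\mathbb P(W\in\operatorname{int}K))$. The two probabilities are therefore equal. ∎

**Lemma A.4.** *Fix a simple control $v$ with epoch lengths $\ell_j$ and functions $f_j$. Suppose that, uniformly during epoch $j$,*
$$\pi_T(a|\mathcal F_t)=\beta(a|s_t)\Big(1+\frac{\alpha D_r(s_t,a)+v_j^\top A^{-1}D(s_t,a)}{\sqrt T}+o(T^{-1/2})\Big).$$
*Assume $v_j$ is uniformly bounded and known at the start of the epoch. Let $\Delta_i^T$ be the increment of $X^T$ over epoch $i$ minus $\ell_i(v_i+\alpha k)$. Assume $v_j-f_j(\Delta_0^T,\dots,\Delta_{j-1}^T)\to0$ in probability.*

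*Then, jointly, $(\Delta_j^T)$ converges in law to $(\Delta_j)$ and $X^T$ to $W+\int(v+\alpha k)$. Both $\Gamma(\pi_T)$ and $\mathrm{KL}(\pi_T)$ converge, and $\mathcal L_\alpha(\pi_T)$ converges to the energy of $v$.*

*Proof.* Put $\lambda_j=A^{-1}v_j$ and
$$Q_\lambda(s)=\lambda^\top A(s)\lambda+2\alpha\lambda^\top k(s)+\alpha^2a_r(s).$$
Taylor expansion gives
$$\sqrt T\,m_t=A(s_t)\lambda_j+\alpha k(s_t)+o(1),\qquad \sqrt T\,m_t^r=\lambda_j^\top k(s_t)+\alpha a_r(s_t)+o(1),$$
and $T\kappa_t=\frac12Q_{\lambda_j}(s_t)+o(1)$.

The divergence is thus bounded, and Lemma A.1 replaces the state-dependent coefficients by their averages. In particular, $U^T$ is uniformly close in probability to the integral of the step function $v_j+\alpha k$. By (2), $\Delta_j^T$ differs from the increment of $W^T$ by a term tending to zero in probability. Lemma A.2 and continuity of the $f_j$ give the convergence in law.

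With $\lambda=A^{-1}v$, bounded convergence gives
$$\mathrm{KL}\to\tfrac12\,\mathbb E\!\int(\lambda^\top A\lambda+2\alpha\lambda^\top k+\alpha^2a_r),\qquad \Gamma\to\mathbb E\!\int(\lambda^\top k+\alpha a_r).$$
Hence $\mathcal L_\alpha\to\frac12\mathbb E\int\lambda^\top A\lambda=\frac12\mathbb E\int\|v\|^2$. ∎

The exponential tilt in Algorithm 1 has the required expansion, so every simple control can be implemented.

### A.3 Proofs of Theorem 4.1, Theorem 4.2 and Corollary 4.3

**Lower bound in Theorem 4.1.** Pass to a subsequence along which $\mathcal L_\alpha$ tends to its lower limit $\mathcal L$. We may assume $\mathcal L<\infty$. By (3), the divergence is then bounded.

By Lemma A.2, we may also assume that $(W^T,U^T)$ converges in law to $(W,U)$. Since $K$ is closed and the sequence is safe, $W+U\in K$ almost surely.

Fix $R<\infty$. The entropy inequality $\mathbb E_\pi f\le D_{\mathrm{KL}}(\pi\|\beta)+\log\mathbb E_\beta e^f$ gives, for all $\lambda$ with Euclidean length $|\lambda|\le R$,
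$$\frac{\lambda^\top m_t+\alpha m_t^r}{\sqrt T}\le\kappa_t+\frac{Q_\lambda(s_t)}{2T}+O(T^{-3/2}).$$
This holds on every history, simultaneously for all such $\lambda$.

Split $[0,1]$ into $n$ equal intervals $I$, and let $U^T_I$ be the increment over $I$. Sum the inequality over each interval, and apply Lemma A.1 to the coefficients of $Q_\lambda$. Then maximize over $\lambda$ separately on each interval and take expectations. This yields
$$\sum_I\mathbb E\max_{|\lambda|\le R}\Big[\lambda^\top\Big(U_I^T-\frac{\alpha k}{n}\Big)-\frac{\lambda^\top A\lambda}{2n}\Big]\le\mathcal L_\alpha(\pi_T)+o(1).$$
Each maximum is a nonnegative continuous function of $U_I^T$. Letting $T\to\infty$ and then $R\to\infty$ gives
$$\frac n2\sum_I\mathbb E\,\|U_I-\alpha k/n\|^2\le\mathcal L .$$
Let $n$ increase through powers of two. By monotone convergence, $U$ is absolutely continuous and $\frac12\mathbb E\int\|\dot U-\alpha k\|^2\le\mathcal L$.

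The adapted control $\dot U-\alpha k$ steers $W$ into $K-\alpha k$. Thus $\mathcal L\ge V(K-\alpha k)$.

**Attainment.** Apply Lemma A.3 to $K-\alpha k$ with $\delta=1/i$, and implement the control by Lemma A.4. The resulting policies satisfy
$$\liminf_T\mathbb P(X^T\in K)\ge1-1/i,\qquad \lim_T\mathcal L_\alpha\le V(K-\alpha k)+1/i .$$
Letting $i$ grow sufficiently slowly with $T$ gives the required safe sequence. By (3), the limiting pairs $(\Gamma,\mathrm{KL})$ are bounded in $i$. Choosing a subsequence of the $i$ makes both coordinates converge as well. ∎

**Theorem 4.2.** Under $\beta$, Lemma A.2 and (2) show that $X^T$ converges in law to $W$. By Lemma A.3, $p=\mathbb P(W\in K)>0$. The bounds are (5), and the last statement follows from Theorem 4.1 with $\alpha=0$. ∎

**Corollary 4.3.** Put $\Psi(\alpha)=\alpha^2a_r/2-V(K-\alpha k)$. Theorem 4.1 bounds the upper limit of the gain by $(\epsilon+\Psi(\alpha))/\alpha$ for every $\alpha>0$.

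For the converse, let $g(e)$ be the supremum of $\liminf\Gamma$ over safe sequences with $\limsup\mathrm{KL}\le e$. Mixing two policies at the start of an episode preserves safety, averages the gains, and at most averages the divergences. Hence $g$ is concave. It is also nondecreasing, and finite for $e\ge V(K)$.

Theorem 4.1 and the attaining sequence above give $\Psi(\alpha)=\sup_e(\alpha g(e)-e)$. Since $\epsilon>V(K)$, the function $g$ has a supergradient $\zeta\ge0$ at $\epsilon$.

If $\zeta>0$, then $\alpha=1/\zeta$ gives $\epsilon+\Psi(\alpha)=\alpha g(\epsilon)$. If $\zeta=0$, then $\Psi(\alpha)\le\alpha g(\epsilon)$, and we let $\alpha\to\infty$. In both cases the stated infimum is at most $g(\epsilon)$. The formula for one budget is (5). ∎

### A.4 Proof of Theorem 4.4

**The function $F_K$.** Squared distance to a convex set is convex, so $F_K$ is strongly convex. It is lower semicontinuous by Fatou's lemma.

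If the ball of radius $\rho$ around $z$ lies in $K$, then
$$\mathrm{dist}(z+\sqrt\tau G,K)\le(\sqrt\tau\|G\|-\rho)_+\le\tau\|G\|^2/\rho,$$
so $F_K(z)<\infty$. If $z\notin\operatorname{int}K$, a separating halfspace shows that the expected squared distance is at least a positive multiple of $\tau$. Then $F_K(z)=\infty$. Thus $F_K$ has a unique minimizer, and it is interior.

**Lower bound.** Let $u$ have finite energy, with $X(1)\in K$ almost surely. Put
$$z=\mathbb EX(1)=\int_0^1\mathbb Eu_t\,dt,\qquad \tilde u_t=u_t-\mathbb Eu_t .$$
Let $\mathcal G_\tau$ be generated by the increments of $W$ after time $1-\tau$. It is independent of $X(1-\tau)$, so
$$\mathbb E[X(1)\mid\mathcal G_\tau]=z+\big(W(1)-W(1-\tau)\big)+\mathbb E\Big[\int_{1-\tau}^1\tilde u_t\,dt\ \Big|\ \mathcal G_\tau\Big].$$
The left side lies in $K$, and $W(1)-W(1-\tau)$ has the law of $\sqrt\tau G$. Jensen's inequality therefore gives
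$$\mathbb E\,\mathrm{dist}^2(z+\sqrt\tau G,K)\le\mathbb E\Big\|\int_{1-\tau}^1\tilde u_t\,dt\Big\|^2 .$$

Hardy's inequality states that $\int_0^1\tau^{-2}\big(\int_0^\tau f\big)^2d\tau\le4\int_0^1f^2$ for $f\ge0$. Apply it on each sample path to $f(t)=\|\tilde u_{1-t}\|$. We obtain
$$F_K(z)\le\int_0^1\|\mathbb Eu_t\|^2dt+4\int_0^1\mathbb E\|\tilde u_t\|^2dt\le4\,\mathbb E\int_0^1\|u_t\|^2dt .$$
The right side is eight times the energy. Hence $S(K)\le8V(K)$.

**Upper bound.** Fix $x\in\operatorname{int}K$, and put
$$K^\circ=K-x,\qquad \psi(r)=\mathbb E\,\mathrm{dist}^2(G,K^\circ/r).$$
Since $0\in K^\circ$, the function $\psi$ is nondecreasing. The substitution $r=\sqrt\tau/q$ gives
$$F_{qK}(qx)=q^2\|x\|^2+2\int_0^{1/q}\psi(r)\,\frac{dr}{r}.\tag{6}$$

Use the controls $v_j$ of Algorithm 1 without clipping, where $\Delta_j$ is now the increment of $W$ over epoch $j$. We allow $N=\infty$.

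Since $q\ge\frac14$ and $\ell_0\ge\frac{15}{16}$, the energy of epoch zero is
$$\frac{\|x\|^2}{2\ell_0}\le9q^2\|x\|^2 .$$
Put $r_j=\eta^j/(1-\eta)$. For $j<N$, we have $\sqrt{\ell_j}/w_j\le r_j$ and $\ell_j/\ell_{j+1}\le\eta^{-4}$. The energy of epoch $j+1$ is therefore
$$\frac{\mathbb E\,\mathrm{dist}^2(\Delta_j,w_jK^\circ)}{2\ell_{j+1}}=\frac{\ell_j}{2\ell_{j+1}}\,\psi\Big(\frac{\sqrt{\ell_j}}{w_j}\Big)\le\frac{\psi(r_j)}{2\eta^4}.$$

Because $\eta\le\frac12$, the intervals $[r_j,r_j/(1-\eta)]$ have disjoint interiors. They lie in $(0,1/q]$, and each has measure at least $\eta$ under $dr/r$. Monotonicity of $\psi$ gives
$$\sum_j\psi(r_j)\le\frac1\eta\int_0^{1/q}\psi(r)\,\frac{dr}{r}.$$
Comparing with (6), and using $1/(4\eta^5)=8/(2\eta)^5$, we conclude that for every $N$,
$$\text{total energy}\le\frac{9}{(2\eta)^5}\,F_{qK}(qx).\tag{7}$$

For $N=\infty$, the path at the end of epoch $n$ equals
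$$x+\sum_{j<n}\Pi_{w_jK^\circ}(\Delta_j)+\Delta_n .$$
Without the last term, this point lies in $K$, because $\sum_jw_j\le1$ and $0\in K^\circ$. Also, $\Delta_n\to0$ almost surely. Since $K$ is closed, $X(1)\in K$. Minimizing (7) over $x$ proves the upper bound.

Finally, if $y\le0$, then $K_y\subseteq K_y/4$, so $S(K_y/4)\le S(K_y)$. Taking $\eta=\frac12$ completes the proof. ∎

### A.5 Proofs of Propositions 4.5 and 4.6

**Proposition 4.5.** Consider first the Brownian version of SAGE for $K-\alpha k$, with finite $N$.

Here $\Delta_N/w_N$ has the law of $\eta^NG$, and $0\in\operatorname{int}K^\circ$. Choose $N$ so that $\eta^NG\in\operatorname{int}K^\circ$ with probability at least $1-\delta/4$. Then choose $L$ so that clipping has probability at most $\delta/4$.

By (1), the endpoint is in the interior of the constraint with probability at least $1-\delta/2$. Each control depends only on the preceding Brownian increment, so clipping cannot increase the energy. The clipped control is therefore simple and satisfies (7).

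We now pass to the estimated model. By irreducibility, the empirical frequencies have error $O_{\mathbb P}((n_TT)^{-1/2})$. On events of probability tending to one, they have the correct support and error $o(T^{-1/2})$. Work on these events.

The quantities $\mu,D,D_r,A,\Sigma,k$ depend smoothly on the frequencies. The estimated set $K'$ is thus a translate of $K-\alpha k$ by $o(1)$.

By the domination in Appendix A.4, the estimated objective converges pointwise on the interior of $q(K-\alpha k)$. Convexity makes this convergence locally uniform. The unique interior minimizer therefore converges too, and the projections converge locally uniformly.

The estimated planner consequently satisfies the hypotheses of Lemma A.4 for the clipped Brownian control. Both claimed bounds hold for all large $T$. ∎

**Proposition 4.6.** Change coordinates so that $A=I$. The definition of $B$ gives $\|h\|\le B^2$ and $\|\xi\|\le3B^2$. Hence
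$$1\le d\le\sigma_*^2:=\mathbb E\|G\|^2\le9B^4 .$$
Choose the least $N\ge1$ with $2^{-N}\sigma_*\le\rho\sqrt\delta/4$, and put
$$L=2\|x\|+2\cdot16^N\sigma_*/\sqrt\delta .$$
Write $O^*(\cdot)$ for bounds up to a fixed polynomial in $B$, $L$ and $16^N$. These three quantities are polynomial in the parameters of the proposition.

Condition on the start of epoch $j$. During the epoch,
$$m_t=\frac{A(s_t)v_j}{\sqrt T}+O^*(T^{-1}),\qquad \kappa_t=\frac{v_j^\top A(s_t)v_j}{2T}+O^*(T^{-3/2}).$$
Let $W_j$ be the increment of $W^T$ over the epoch. Summing (4) shows that
$$\Delta_j=W_j+O^*(T^{-1/2})\quad\text{in }L^2.\tag{8}$$
It also shows that the expected divergence spent in the epoch is $\ell_j\|v_j\|^2/2+O^*(T^{-1/2})$.

We claim that every $f$ with a 2-Lipschitz gradient satisfies
$$\mathbb Ef(W_j)=\mathbb Ef(\sqrt{\ell_j}\,G)+O^*(T^{-1/4}).\tag{9}$$

To prove this, convolve $f$ with $\mathcal N(0,\varsigma^2I)$, where $\varsigma\le1$, to obtain $f_\varsigma$. This changes its values by at most $d\varsigma^2$. The derivatives of $f_\varsigma$ of orders two, three and four are $O^*(\varsigma^{-2})$.

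Number the steps of the epoch from $0$ to $n$, and let $Y_t$ be the partial sum of $W_j$. Put
$$g_t(z)=\mathbb Ef_\varsigma\big(z+\sqrt{(n-t)/T}\,G\big).$$
The increments of $Y_t$ are martingale differences of size $O^*(T^{-1/2})$. Their conditional covariance is $(\Sigma(s_t)+O^*(T^{-1/2}))/T$. Taylor expansion and telescoping give
$$\mathbb Eg_n(Y_n)-g_0(0)=\frac1{2T}\sum_t\mathbb E\operatorname{tr}\big[H_t(\Sigma(s_t)-\Sigma)\big]+O^*(\varsigma^{-2}T^{-1/2}),$$
where $H_t=\nabla^2g_{t+1}(Y_t)$.

The matrix $H_t$ is adapted, is $O^*(\varsigma^{-2})$, and changes by $O^*(\varsigma^{-2}T^{-1/2})$ per step. Substitute (4) for each entry of $\Sigma(s_t)-\Sigma$ and sum by parts. The martingale terms have mean zero, and all other terms total $O^*(\varsigma^{-2}T^{-1/2})$. Taking $\varsigma=T^{-1/8}$ proves (9).

Apply (8) and (9) to $f=\mathrm{dist}^2(\cdot,w_jK^\circ)$. Together with (7), they give
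$$\mathrm{KL}\le9F_{K/4}(x/4)+O^*(T^{-1/4}).$$
Applying them to $f=\|\cdot\|^2$ gives $\mathbb E\|\Delta_j\|^2\le2\ell_j\sigma_*^2$ once $T$ exceeds a fixed polynomial.

The initial control is not clipped, and later controls satisfy $\|v_{j+1}\|\le16^N\|\Delta_j\|$. By Markov's inequality, clipping has probability at most $2\cdot256^N\sigma_*^2/L^2\le\delta/2$. Similarly,
$$\mathbb P\big(\|\Delta_N\|>2^{-N}\rho\big)\le2\cdot4^{-N}\sigma_*^2/\rho^2\le\delta/8 .$$
Outside these two events, (1) shows that the episode is safe. A sufficiently large universal $c_0$ makes the remaining divergence error at most $\delta$. ∎
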